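# A Short Primal Proof of the O(1/k) Ergodic Rate of Distributed Jacobi-Proximal ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the convergence theorem of Xiao, Deng and Xu for distributed Jacobi-proximal ADMM, with one necessary correction. The local objectives are real-valued and convex, an optimal solution exists, the damping parameter lies in $(0,2]$, and a matrix $Q$ formed from the proximal terms is positive semidefinite. The original upper bound on the objective error of the ergodic average is obtained with the same constant, and this error is shown to tend to zero at the rate $O(1/k)$. The proof expands the square of one sum and applies convexity. It needs neither a primal-dual Lyapunov function nor an optimal multiplier. The original theorem also asserts that the error is nonnegative. An example shows that this assertion is false, and it is replaced by a lower bound of the best possible order.

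**Keywords:** consensus convex optimization; Jacobi-proximal ADMM; ergodic convergence rate; exact penalty

## 1. Introduction

Let $n\ge 2$ agents on a connected network hold convex functions $f_i:\mathbb R^m\to\mathbb R$. Their common task is to solve

$$\min_{y\in\mathbb R^m}\ \sum_{i=1}^n f_i(y). \tag{1.1}$$

Several forms of the alternating direction method of multipliers (ADMM) apply to (1.1). In the method of Wei and Ozdaglar [1] the agents update in turn, while Deng et al. [2] use proximal terms to allow simultaneous updates. Xiao, Deng and Xu [3] proposed a distributed method of the second kind with a damping parameter $\gamma$.

Let $f(x)=\sum_i f_i(x_i)$, let $f^*$ be the optimal value, and let $y^k$ be the average of the first $k$ iterates. For $0<\gamma\le2$ and a positive definite matrix $Q$, defined in Section 3, Theorem 1 of [3] states that

$$0\le f(y^k)-f^*\le \frac{V^0}{k}, \tag{1.2}$$

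with an explicit constant $V^0$, and that $f(y^k)\to f^*$ at the rate $O(1/k)$.

**The left inequality in (1.2) is false**, because $y^k$ need not satisfy the consensus constraint (see Section 4). The proof of the limit in [3] also relies on that inequality. This paper proves all the other assertions of the theorem, with no added hypothesis, together with a correct lower bound.

The method of [3] is an instance of the proximal method of multipliers [4], with a matrix weight and a relaxed multiplier step. Two-sided $O(1/k)$ bounds for such methods are known. In the present notation, Xu [5, Theorem 2.5] treats $\gamma<2$, $Q\succ0$ and a zero initial multiplier. The framework of Sabach and Teboulle [6, Sections 4.3 and 5.1.1] also admits $\gamma=2$ and $Q\succeq0$. Makhdoumi and Ozdaglar [7, Theorem 1] give a short analysis of a node-based distributed ADMM.

The closest argument is Malitsky's analysis of the primal-dual hybrid gradient method [8, Theorem 1]. Writing the multiplier as a running sum is an idea found in [7,8], and the closing step below, a scalar quadratic inequality, is the one used in [8].

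The contribution is therefore the proof rather than the rate. It is simpler in the following respects.

(1) Compared with [3], the variational inequality and the energy identity, which occupy its two lemmas, are replaced by one subgradient formula and one expanded square.

(2) Compared with [5–7], no dual test vector is carried through a one-step estimate, and no Lagrangian gap has to be converted into an objective bound. Compared with [8], no recursion for a penalty function with a changing weight is needed.

(3) The lower bounds in [5–8] all use an optimal multiplier. Here one convex combination does that work, so no duality theorem is used. This step exploits the finiteness of the $f_i$, which is assumed in [3].

Section 2 recalls the algorithm, and Section 3 contains the whole proof. Section 4 gives the counterexample. Section 5 recovers a nonnegative error at a feasible point, and Section 6 concludes.

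## 2. Problem Formulation and the Algorithm

Let $G$ be a connected undirected graph on $\{1,\dots,n\}$. Its edges are written $(i,j)\in E$ with $i<j$. Agent $i$ has neighbor set $N(i)$ and degree $d_i$. For $x=(x_1,\dots,x_n)\in\mathbb R^{mn}$, define the matrices $A$, $D$ and $W$ by

$$(Ax)_{ij}=x_i-x_j\quad ((i,j)\in E),\qquad (Dx)_i=d_ix_i,\qquad (Wx)_i=\sum_{j\in N(i)}x_j .$$

Then $A^TA=D-W$, and (1.1) is equivalent to

$$\min_x\ f(x)\quad\text{subject to}\quad Ax=0. \tag{2.1}$$

As in [3], $x^*$ denotes an optimal solution of (2.1), which is assumed to exist, and $f^*=f(x^*)$. For a square matrix $B$, write $\|v\|_B^2=v^TBv$.

**Algorithm 1** ([3]). Fix $\rho>0$, $\gamma>0$, matrices $P_i\in\mathbb R^{m\times m}$ and any $x^0,\lambda^0$. For $s=1,2,\dots$, compute

$$x_i^s=\arg\min_{z}\ \{f_i(z)+q_i^s(z)\}\quad(i=1,\dots,n),\qquad \lambda^s=\lambda^{s-1}-\gamma\rho Ax^s,$$

where

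$$q_i^s(z)=\frac\rho2\sum_{j:(j,i)\in E}\Big\|x_j^{s-1}-z-\frac{\lambda_{ji}^{s-1}}{\rho}\Big\|^2+\frac\rho2\sum_{j:(i,j)\in E}\Big\|z-x_j^{s-1}-\frac{\lambda_{ij}^{s-1}}{\rho}\Big\|^2+\frac12\|z-x_i^{s-1}\|_{P_i}^2 .$$

## 3. Convergence Analysis

Let $H$ be block diagonal with blocks $H_i=\frac12(P_i+P_i^T)$, and put $Q=H+\rho W$.

**Assumption 1.** *The matrix $Q$ is positive semidefinite.*

**Remark 1.** In [3], $Q$ is required to be positive definite. The weaker assumption admits the choice $P_i=\rho d_iI_m$, used in the experiments of [3], on every connected graph. For this choice $\|x\|_Q^2=\rho\sum_{(i,j)\in E}\|x_i+x_j\|^2$, so $Q$ is singular when $G$ is bipartite. Algorithm 1 remains well defined: $H_i$ is a diagonal block of $Q$, so the Hessian $\rho d_iI_m+H_i$ of $q_i^s$ is positive definite.

Besides Jensen's inequality, two elementary facts are used. First, a real-valued convex function on $\mathbb R^{mn}$ is continuous [9, Corollary 10.1.1]. Second, if $z$ minimizes $h+q$, with $h$ convex and $q$ differentiable, then $-\nabla q(z)$ is a subgradient of $h$ at $z$. Indeed, for any $w$ and $0<\tau\le1$,

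$$0\le\tau\big(h(w)-h(z)\big)+q\big(z+\tau(w-z)\big)-q(z),$$

and one divides by $\tau$ and lets $\tau\downarrow0$.

For $k\ge1$, set

$$y^k=\frac1k\sum_{s=1}^kx^s,\qquad \Delta_k=k\big(f(y^k)-f^*\big),\qquad t_k=k\|Ay^k\|,\qquad R=\frac12\|x^0-x^*\|_Q^2 .$$

The next two lemmas place the point $(t_k,\Delta_k)$ below a concave parabola and above a line, neither of which depends on $k$.

**Lemma 1.** *Under Assumption 1, for $0<\gamma\le2$ and $k\ge1$,*

$$\Delta_k\le R+\|\lambda^0\|\,t_k-\frac{\gamma\rho}{2}\,t_k^2. \tag{3.1}$$

**Proof.** Differentiation gives

$$\nabla q_i^s(x_i^s)=\rho\sum_{j\in N(i)}(x_i^s-x_j^{s-1})-(A^T\lambda^{s-1})_i+H_i(x_i^s-x_i^{s-1}).$$

Stack the negatives of these vectors. Since $Dx^s-Wx^{s-1}=A^TAx^s+W(x^s-x^{s-1})$, the result is

$$g^s:=A^T(\lambda^{s-1}-\rho Ax^s)+Q(x^{s-1}-x^s)\in\partial f(x^s).$$

Put $e^s=x^s-x^*$ and $a^s=Ax^s=Ae^s$. Then $\lambda^{s-1}=\lambda^0-\gamma\rho\sum_{r<s}a^r$ and $t_k=\|\sum_sa^s\|$, where all summation indices lie in $\{1,\dots,k\}$. Jensen's inequality and the subgradient inequality give

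$$\Delta_k\le\sum_s\langle g^s,e^s\rangle=\Big\langle\lambda^0,\sum_sa^s\Big\rangle-\rho\Big[\sum_s\|a^s\|^2+\gamma\sum_{r<s}\langle a^r,a^s\rangle\Big]+\sum_s\langle Q(e^{s-1}-e^s),e^s\rangle .$$

The first term is at most $\|\lambda^0\|t_k$. Since $1\ge\gamma/2$, the bracket is at least

$$\frac\gamma2\Big[\sum_s\|a^s\|^2+2\sum_{r<s}\langle a^r,a^s\rangle\Big]=\frac\gamma2\,t_k^2 .$$

Finally, $Q\succeq0$ gives $\langle Qe^{s-1},e^s\rangle\le\frac12\|e^{s-1}\|_Q^2+\frac12\|e^s\|_Q^2$, so the last sum is at most $R-\frac12\|e^k\|_Q^2\le R$. □

The second lemma does not involve the algorithm. It is a case of the classical exact penalty property (see [10]), proved by the familiar device of restoring feasibility with a convex combination. Let $A^+$ be the pseudoinverse of $A$, so that $AA^+A=A$, and put

$$K=\max_{\|v\|\le1}f(x^*-A^+v)-f^* .$$

This number is finite by continuity, and the choice $v=0$ shows that $K\ge0$.

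**Lemma 2.** *For every $x\in\mathbb R^{mn}$, one has $f(x)-f^*\ge-K\|Ax\|$.*

**Proof.** Let $t=\|Ax\|$. If $t=0$, then $x$ is feasible and the claim holds. Otherwise put $z=x^*-A^+Ax/t$. Then $(x+tz)/(1+t)$ is feasible, and convexity gives

$$(1+t)f^*\le f(x)+tf(z)\le f(x)+t(f^*+K).\qquad\square$$

**Theorem 1.** *Let the $f_i$ be real-valued and convex, let $x^*$ solve (2.1), let Assumption 1 hold, and let $0<\gamma\le2$. Then, for every starting point of Algorithm 1 and every $k\ge1$,*

$$-\frac{KT}{k}\le f(y^k)-f^*\le\frac{V^0}{k},\qquad \|Ay^k\|\le\frac Tk, \tag{3.2}$$

*where*

$$V^0=\frac{\|\lambda^0\|^2}{2\gamma\rho}+R,\qquad T=\frac{K+\|\lambda^0\|+\sqrt{(K+\|\lambda^0\|)^2+2\gamma\rho R}}{\gamma\rho}.$$

*In particular, $f(y^k)\to f^*$ at the rate $O(1/k)$.*

**Proof.** By Lemma 1 and by Lemma 2 at $x=y^k$,

$$-Kt_k\le\Delta_k\le R+\|\lambda^0\|t_k-\frac{\gamma\rho}{2}t_k^2 .$$

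The parabola on the right has maximum $V^0$, so $\Delta_k\le V^0$. Comparing the two outer expressions gives $\frac{\gamma\rho}{2}t_k^2-(K+\|\lambda^0\|)t_k-R\le0$. The larger root of this quadratic is $T$. Hence $t_k\le T$ and $\Delta_k\ge-KT$. □

**Remark 2.** The constant $V^0$ is exactly that of [3, (3.13)], where $\|x^0-x^*\|_Q^2$ is written as $\|M(x^0-x^*)\|^2$ with $Q=M^TM$. The bound $\gamma\le2$ is used only once, to compare the bracket in Lemma 1 with a perfect square.

**Remark 3.** Inequality (3.1) can also be reached by first proving a Lagrangian gap estimate for every dual test vector, as in [5, (36)], and then optimizing over that vector. Expanding $\|\sum_sa^s\|^2$ replaces both steps. For $\lambda^0=0$, the bounds (3.2) have the form of [8, (29)–(30)], with $K$ in place of the norm of an optimal multiplier.

## 4. A Counterexample to Nonnegativity

Take two agents joined by one edge, with $m=1$ and

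$$f_1(z)=2(z-1)^2,\qquad f_2(z)=2(z+1)^2,\qquad \rho=\gamma=1,\qquad P_1=P_2=3 .$$

Then $Q=\begin{pmatrix}3&1\\1&3\end{pmatrix}$ is positive definite, so every hypothesis of [3, Theorem 1] holds. The solution is $x^*=(0,0)$, with $f^*=4$. Algorithm 1 reads

$$\begin{aligned}
8x_1^s&=4+3x_1^{s-1}+x_2^{s-1}+\lambda^{s-1},\\
8x_2^s&=-4+x_1^{s-1}+3x_2^{s-1}-\lambda^{s-1},\\
\lambda^s&=\lambda^{s-1}-(x_1^s-x_2^s).
\end{aligned}$$

Start from $x^0=(1,-1)$ and $\lambda^0=-2$. Substitution shows that $x^s=2^{-s}(1,-1)$ and $\lambda^s=2^{1-s}-4$. Thus $y^k=(\eta_k,-\eta_k)$ with $\eta_k=(1-2^{-k})/k\in(0,1)$, and

$$f(y^k)-f^*=-4\eta_k(2-\eta_k)<0\qquad\text{for every }k\ge1 .$$

The left inequality of (1.2) therefore fails at every iteration. Moreover, $\Delta_k\to-8$ and $t_k\to2$. Hence the order $1/k$ cannot be improved in either the lower bound or the feasibility bound of (3.2).

Nor can (1.2) be repaired by writing $|f(y^k)-f^*|\le V^0/k$. The start $x^0=(0,0)$, $\lambda^0=0$ gives $V^0=0$, whereas $y^1=(\frac12,-\frac12)$ and $f(y^1)-f^*=-3$.

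## 5. Application to the Network Average

A nonnegative error is recovered by averaging over the agents as well. Let $\hat y^k=y^k-A^+Ay^k$ be the orthogonal projection of $y^k$ onto $\ker A$. Each of its blocks equals $\frac1n\sum_iy_i^k$.

**Corollary 1.** *In Theorem 1, suppose that $Q$ is positive definite, as in [3]. Then there is a constant $C$ such that $0\le f(\hat y^k)-f^*\le C/k$ for all $k\ge1$.*

**Proof.** The left inequality holds because $\hat y^k$ is feasible. Retaining the term $-\frac12\|e^k\|_Q^2$ at the end of the proof of Lemma 1 gives

$$\tfrac12\|e^k\|_Q^2\le V^0-\Delta_k\le V^0+KT .$$

So all the points $x^k$, $y^k$ and $\hat y^k$ lie in one closed ball. On that ball $f$ is Lipschitz with some constant $L$ [9, Theorem 10.4]. Since $\|\hat y^k-y^k\|\le\|A^+\|T/k$, one may take $C=V^0+L\|A^+\|T$. □

## 6. Conclusions

For real-valued convex objectives with an optimal solution, $Q\succeq0$ and $0<\gamma\le2$, the ergodic rate of Algorithm 1 follows from two scalar inequalities. An expanded square bounds the scaled objective error above by a parabola in the scaled consensus violation, and convexity bounds it below by a line. This proves the upper bound, the limit and the rate stated in [3, Theorem 1]. The remaining assertion of that theorem, nonnegativity at $y^k$, is false and is replaced by the lower bound in (3.2).

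## References

Statement and equation numbers for [5–8] refer to the arXiv versions.

1. E. Wei, A. Ozdaglar, Distributed alternating direction method of multipliers, in: Proceedings of the IEEE Conference on Decision and Control, 2012, pp. 5445–5450.
2. W. Deng, M.J. Lai, Z. Peng, W. Yin, Parallel multi-block ADMM with $o(1/k)$ convergence, J. Sci. Comput. 71 (2017) 712–736.
3. X.H. Xiao, H. Deng, Y.D. Xu, Distributed Jacobi-proximal ADMM for consensus convex optimization, Preprints (2024), doi:10.20944/preprints202401.2201.v1.
4. R.T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, Math. Oper. Res. 1 (1976) 97–116.
5. Y. Xu, Accelerated first-order primal-dual proximal methods for linearly constrained composite convex programming, SIAM J. Optim. 27 (2017) 1459–1484; arXiv:1606.09155.
6. S. Sabach, M. Teboulle, Faster Lagrangian-based methods in convex optimization, SIAM J. Optim. 32 (2022) 204–227; arXiv:2010.14314.
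7. A. Makhdoumi, A. Ozdaglar, Convergence rate of distributed ADMM over networks, IEEE Trans. Autom. Control 62 (2017) 5082–5095; arXiv:1601.00194.
8. Y. Malitsky, The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems, arXiv:1706.02602.
9. R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
10. J.V. Burke, An exact penalization viewpoint of constrained optimization, SIAM J. Control Optim. 29 (1991) 968–998.
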